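# Fork Width: Memory and Sample Bounds for Equilibria with Per-Agent Temporal Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $n$ agents in a finite-horizon stochastic game has an LTL$_f$ objective, equilibria can be learned on the product of the game with $n$ automata. We determine how much of this exponential cost is necessary when the agents hold copies of one fixed formula $\varphi$. The answer is governed by an integer $w$, the *fork width* of $\varphi$, which is read off its minimal automaton. Up to polynomial factors whose degree depends on $\varphi$, an exact subgame-perfect equilibrium exists with $w^n$ memory states, and a centralised learner finds an $\varepsilon$-coarse correlated equilibrium in $\min\{A,w\}^n$ episodes, where $A$ is the number of actions per agent. We prove that both bases are optimal for every formula, at accuracy $\varepsilon=\Theta(1/n^2)$, in games with $O(n)$ states. The lower bounds cover all history-dependent coarse correlated equilibria, and hence Nash equilibria. Thus coarse correlated equilibria are learnable from polynomially many episodes exactly when $w=1$. For one fixed safety formula and every $\xi\in(0,1)$, we also prove a lower bound of $2^{(1-\xi)n}$ episodes for large $n$, at an accuracy depending only on $\xi$.

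**Keywords:** Multi-agent Reinforcement Learning, Temporal Objectives, Sample Complexity, Strategy Memory

## 1 Introduction

*Temporal objectives* let each agent in a multi-agent system state its own task, such as collecting an apple while never being hit. Adalat, Hamel-De le Court and Belardinelli [1] learn equilibria for such objectives under unknown dynamics. They compile every objective into an automaton and work in the product of the game with all the automata. They show that this product contains a subgame-perfect equilibrium, and give conditions under which Nash-Q converges on it.

Their Nash-Q table grows exponentially with the number of agents for two reasons: it is indexed by *joint actions* and by *joint automaton states*. Each cause has a known remedy. With Markovian rewards, relaxing Nash equilibrium to *coarse correlated equilibrium* (CCE) removes the dependence on the number of joint actions [12, 16]. With few agents, *counterfactual replay* lets one observed transition serve every automaton state [17, 18], and [1] uses this technique. It is natural to hope that the product can be compressed, or that the two remedies can be combined.

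We show that this depends on the formula, and we identify the dependence exactly. For the reach-avoid objective $\neg c\,\mathsf U\,p$, no automaton is needed and polynomially many episodes suffice to learn a CCE. For the similar objective $\mathsf Fp\wedge\mathsf G\neg c$, used in the Commons Harvest benchmark of [1], accuracy $\Theta(1/n^2)$ can require $\Omega(2^n)$ memory states and $\Omega(2^n)$ episodes.

**Contributions.** We associate an integer $w$, the fork width, with each formula. Suppose $n$ agents hold copies of that formula and have at most $A$ actions each. Up to polynomial factors:

1. We compress the product to $w^n$ states while retaining an exact subgame-perfect equilibrium (Theorem 1).
2. We learn an $\varepsilon$-CCE from $\min\{A,w\}^n$ episodes (Theorem 2).
3. We prove matching lower bounds for every formula with $w\ge2$, at $\varepsilon=\Theta(1/n^2)$ (Theorems 3 and 4).

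We also prove a nearly matching sample lower bound at constant $\varepsilon$ for one safety formula and two actions (Theorem 5). The upper bounds find some equilibrium and do not enforce probability thresholds. The lower bounds hold without thresholds, so they apply to the rational synthesis problem of [1]. All proofs are in Appendix A.

## 2 Preliminaries

**Stochastic Games.** A labelled concurrent stochastic game $\mathcal M$ has $n$ agents, a set $\mathcal S$ of $S$ states, and an initial state $s_0$. In every state, each agent has between $1$ and $A$ legal actions. A joint action $a$ in state $s$ leads to $s'\sim P(\cdot\mid s,a)$. States carry labels $L(s)\in\Gamma=2^{\mathsf{Ap}}$.

As in [1], there is a horizon $H$ and a stopping rule $\kappa(s,t)\in\{0,1\}$ with $\kappa(s,H)=1$. We assume $\kappa(s_0,0)=0$. An episode ends at the first $t$ with $\kappa(s_t,t)=1$. Agent $i$ then receives $1$ if $L(s_0)\cdots L(s_t)$ satisfies its LTL$_f$ formula $\varphi_i$, and $0$ otherwise. Its utility $u_i$ is the expected payoff.

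**Objectives and Automata.** For a formula $\varphi$, fix a DFA with the fewest states that accepts a non-empty word exactly when the word satisfies $\varphi$. Write $M$ for its states, $m_0$ for its initial state, $F$ for its accepting states, and $m\cdot\tau$ for the state reached from $m$ on the word $\tau$. A state is *live* if both an accepting and a rejecting state are reachable from it, and *decided* otherwise. Every predecessor of a live state is live. We call an agent live or decided according to the current state of its automaton.

In a *$\varphi$-game*, each $\varphi_i$ is a copy of $\varphi$ over its own set of atoms. A label is then a tuple of $n$ letters. We call the sequence of $i$-th letters *track $i$*. The *blank* letter $\emptyset$ makes all atoms false.

**Equilibria.** A deterministic strategy maps histories of states and joint actions to legal actions.

**Definition 1 ($\varepsilon$-CCE).** A distribution $\mu$ over deterministic strategy profiles is an *$\varepsilon$-CCE* if, for every agent $i$ and strategy $\sigma_i'$,
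$$\mathbb E_{\sigma\sim\mu}\,u_i(\sigma_i',\sigma_{-i})\le \mathbb E_{\sigma\sim\mu}\,u_i(\sigma)+\varepsilon .$$
It is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if $\mu$ is also a product distribution.

A *subgame-perfect Nash equilibrium* (SPNE) is a profile of randomised strategies that is an exact NE after every history. The $\varepsilon$-NE of [1] are memoryless on the product game. They satisfy Definition 1 because a best response to such a profile can also be taken memoryless on the product.

**Definition 2 (Memory).** A deterministic strategy has *memory $K$* if it can be implemented with a variable $z_t\in[K]$, where $z_0$ is fixed, the action at time $t$ is a function of $(t,s_t,z_t)$, and $z_{t+1}$ is a function of $(t,s_t,z_t,a_t)$. Agent $i$ has memory $K$ in $\mu$ if its strategy has memory $K$ in every profile in the support of $\mu$.

The clock and the current state are free. Randomised actions and memory updates are covered by drawing the coins in advance.

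**Problem Statement.** A centralised *learner* knows everything about the game except $P$. It controls all agents during a bounded number of episodes and then outputs $\mu$. In the lower bounds it may also make *queries*, each returning one sample of $P(\cdot\mid s,a)$ for a pair $(s,a)$ of its choice. For fixed $\varphi$, we ask how the memory of an equilibrium and the cost of learning one grow with $n$.

## 3 Fork Width and the Cost of Equilibria

Three kinds of information in the product are cheap. A decided agent is indifferent between all outcomes. Information acquired in the first few steps can be stored, for all agents at once, by storing the first few game states. Information that is forgotten within a few steps can be stored in the same way. What remains is information that can be acquired arbitrarily late and then kept arbitrarily long.

**Definition 3 (Fork Width).** A *fork of size $r$* consists of a word $\alpha$, non-empty words $\beta,\gamma$, words $x_1,\dots,x_r$ of equal length, and distinct live states $m_1,\dots,m_r$, such that for all $\theta\in[r]$,
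$$m_0\cdot\alpha\beta=m_0\cdot\alpha,\qquad m_0\cdot\alpha x_\theta=m_\theta,\qquad m_\theta\cdot\gamma=m_\theta .$$
The *fork width* $w(\varphi)$ is the largest size of a fork, or $1$ if there is none.

**Lemma 1 (Window Lemma).** *There is an integer $\ell$ with $0\le\ell\le |M|^{w(\varphi)+1}$ such that, for all $u,v\in\Gamma^\ell$ and $k\ge0$, the set $\{m_0\cdot uxv: x\in\Gamma^k\}$ contains at most $w(\varphi)$ live states.*

Proof in Appendix A.1. Let $\ell(\varphi)$ be the least such $\ell$. The property also holds for every larger $\ell$, since the extra letters can be absorbed into $x$.

### 3.1 Compressing the Product

The upper bounds allow different formulas and shared atoms. Put $W=\prod_i w(\varphi_i)$ and $\ell=\max_i\ell(\varphi_i)$.

**Theorem 1 (Compressed Product).** *Every game has an SPNE in which each agent has memory $S^{2\ell+1}W$. The memory update does not depend on $P$. If $W=1$ and $\ell=0$, the strategies depend only on the state and the time.*

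Proof in Appendix A.2. The memory holds the first and last $\ell$ game states and, for each agent, one live automaton state consistent with them. This entry is correct while the agent is live. Once the agent is decided, everyone acts on a fictitious entry, which that agent has no reason to contradict.

### 3.2 Learning Guarantees

Below, $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

**Theorem 2 (Episodic Upper Bounds).** *For $\varepsilon,\delta\in(0,1)$, there are learners that, with probability at least $1-\delta$, output*

*(a) an $\varepsilon$-CCE after $\tilde O(W\cdot nAS^{2\ell+3}H^3/\varepsilon^3)$ episodes;*

*(b) an $\varepsilon$-NE after $\tilde O(A^n\cdot S^4H^2/\varepsilon^3)$ episodes.*

Proof in Appendix A.3. Part (a) runs no-regret learning on the compressed product. Part (b) is the standard model-based bound, in which every sample serves all automaton states.

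### 3.3 Lower Bounds for Every Formula

Fix $\varphi$ with $w=w(\varphi)\ge2$. In this subsection, the constant $c_\varphi>0$ and the constants in $O(\cdot)$ depend only on $\varphi$.

**Theorem 3 (Memory Lower Bound).** *For every $n\ge2$ there is a $\varphi$-game with $S,H=O(n)$ and $A=2$ such that, for $\varepsilon\le c_\varphi/n^2$, agent $n$ needs memory at least $w^{n-1}/2$ in every $\varepsilon$-CCE.*

**Theorem 4 (Sample Lower Bound).** *For all $n,A\ge2$ there is a family of $\varphi$-games with $S,H=O(n)$ and at most $A$ actions per agent, differing only in $P$, with the following property. For $\varepsilon\le c_\varphi/n^2$, any learner that outputs an $\varepsilon$-CCE with probability at least $2/3$ on each game of the family needs at least $\min\{A,w\}^{n-1}/6$ episodes and queries in total.*

Proofs in Appendices A.4–A.6. Both constructions use the two loops of a fork to give the agents independent random automaton states, one agent at a time. The game forgets these *types*, while the automata retain them. A scoring rule then makes it strictly dominant for each of the first $n-1$ agents to act according to its type.

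In Theorem 3, the last agent must predict the choice of a random other agent. In Theorem 4, it must predict an unknown function of their joint action. These games have a unique equilibrium outcome, so the difficulty does not come from equilibrium selection.

**Corollary 1 (Dichotomy).** *Fix $\varphi$. In $\varphi$-games, an $\varepsilon$-CCE can be learned with probability $2/3$ from $\mathrm{poly}(n,S,A,H,1/\varepsilon)$ episodes if and only if $w(\varphi)=1$. The same condition characterises when every $\varphi$-game has an exact NE with memory $\mathrm{poly}(n,S,A,H)$.*

This is immediate from Theorems 1–4. They also show that, at inverse-polynomial accuracy, no combination of replay and independent learning has a smaller exponential base than the better of the two learners in Theorem 2.

### 3.4 Constant Accuracy

Theorem 4 needs a small $\varepsilon$ because each agent's action affects its own payoff only with probability $O(1/n)$. For a suitable formula this restriction can be removed. Let
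$$\varphi_{\rm alt}=\mathsf G\big(p\to\neg\mathsf X(\neg q\,\mathsf U\,p)\big)\wedge \mathsf G\big(q\to\neg\mathsf X(\neg p\,\mathsf U\,q)\big).$$
On traces where $p$ and $q$ never hold together, it says that they alternate, like acquiring and releasing a lock.

**Theorem 5 (Constant-Accuracy Lower Bound).** *For every $\xi\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large $n$. There is a family of $\varphi_{\rm alt}$-games with $S,H=O(n^2)$ and $A=2$, differing only in $P$, on which learning an $\varepsilon$-CCE with probability $2/3$ needs at least $2^{(1-\xi)n}$ episodes and queries in total. Each game has an exact NE, memoryless on the product, in which all agents satisfy their objectives with probability $1$.*

Proof in Appendix A.7. The game makes the agents write a random word of an error-correcting code into their automata. The small fraction of false reports allowed by a constant $\varepsilon$ then cannot hide that word. Theorem 2(b) gives an upper bound of $2^n\,\mathrm{poly}(n)$ for these games. By the last sentence of Theorem 5, the lower bound applies to rational synthesis with arbitrary requirements $\mathsf P_{\ge q_i}[\varphi_i]$, all of which are jointly feasible.

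## 4 Analysis of Benchmark Objectives

The full product has $|M|^n$ automaton states. The table compares $|M|$ with the optimal base $w$.

| Formula | States | Live states | $w$ |
|---|---|---|---|
| $\mathsf Fp$ or $\mathsf G\neg p$ | $2$ | $1$ | $1$ |
| $\neg c\,\mathsf U\,p$ | $3$ | $1$ | $1$ |
| $\mathsf G(p\to\mathsf X^kq)$ | $2^k+1$ | $2^k$ | $1$ |
| $(p\wedge\mathsf Fq)\vee(\neg p\wedge\mathsf Fr)$ | $4$ | $3$ | $1$ |
| $\mathsf Fp\wedge\mathsf G\neg c$ | $3$ | $2$ | $2$ |
| $\mathsf G(p\to\mathsf Fq)$ | $2$ | $2$ | $2$ |
| $\mathsf Fp_1\wedge\dots\wedge\mathsf Fp_k$ | $2^k$ | $2^k-1$ | $2^k-1$ |

In the third row, a live state is determined by the last $k$ letters. In the fourth, it is determined by the first letter. Neither formula therefore has a fork of size $2$. In the last three rows, all live states form a fork, with $\alpha$ empty, $\beta$ and $\gamma$ the blank letter, and one-letter words $x_\theta$.

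The Capture, Coins and Territory objectives of [1] have at most one live state at each time. By Theorem 1, fully observed games with these objectives have an SPNE that ignores the automata. The Commons Harvest objectives are copies of $\mathsf Fp\wedge\mathsf G\neg c$ under an outer $\mathsf X$, which does not change the width. For this specification, Theorems 3 and 4 give base $2$ in the worst case over environments.

## 5 Related Work

The closest work is [1], whose model we use. It builds on product constructions for non-Markovian rewards [2, 4] and on counterfactual replay [17, 18]. It proves that the full product suffices, and gives no lower bounds on memory or samples.

For Markovian rewards, Jin et al. [12] and Song et al. [16] learn CCE with polynomially many episodes. Theorem 2(a) applies two known techniques to our compressed product: backward induction with no-regret learners, as in Li et al. [14], and optimistic exploration from a set of known states, as in [5, 8].

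Exponential lower bounds are known for Nash equilibria of one-shot games, due to Rubinstein [15], and for CCE that are mixtures of few product policies, due to Foster et al. [9]. Our bounds place no restriction on the CCE, and they would be false for Markovian rewards. Error-correcting codes are also used in [15] to reach constant accuracy.

In deterministic two-player zero-sum games, Colcombet et al. [7] characterise the memory for safety objectives by antichains of residual languages. Bouyer et al. [3] characterise chromatic memory for regular objectives. Fork width is a different quantity: the residuals of $\mathsf Fp\wedge\mathsf G\neg c$ form a chain, yet its fork width is $2$. Le Roux and Pauly [13] give memory upper bounds for Nash equilibria in deterministic multiplayer games.

Lemma 1 is a counting variant of the classical idea behind generalised definite languages, in which a bounded prefix and suffix determine membership [10]. Our lotteries adapt the spherical scoring rule [11].

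## 6 Conclusions and Future Work

For agents holding copies of a fixed formula, fork width determines the exponential base of equilibrium memory and of CCE sample complexity at inverse-polynomial accuracy. The product of [1] can be reduced to base $w$ and no further, and no learner improves on base $\min\{A,w\}$.

We have not classified formulas at constant accuracy. In particular, we do not know whether Theorem 5 holds for $\mathsf Fp\wedge\mathsf G\neg c$. We also leave open the exact base for learning Nash equilibria when $w<A$, and the additional cost of enforcing probability thresholds.

## Appendix A: Technical Details

### A.1 Proof of Lemma 1

Let $w=w(\varphi)$ and $\ell=|M|^{w+1}$. Suppose that $u,v\in\Gamma^\ell$ and $x_1,\dots,x_{w+1}\in\Gamma^k$ give $w+1$ distinct live states $m_0\cdot ux_\theta v$.

Two of the $\ell+1$ prefixes of $u$ lead to the same state. Hence $u=\alpha\beta u'$ with $\beta$ non-empty and $m_0\cdot\alpha\beta=m_0\cdot\alpha$.

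Likewise, two prefixes of $v$ send the tuple $(m_0\cdot ux_\theta)_{\theta\le w+1}$ to the same tuple. Hence $v=v'\gamma v''$, where $\gamma$ is non-empty and fixes every $m_\theta:=m_0\cdot ux_\theta v'$.

The states $m_\theta$ are distinct and live, because their images under $\gamma v''$ are. Together with $\alpha,\beta,\gamma$ and the words $u'x_\theta v'$, they form a fork of size $w+1$. This is a contradiction. ∎

### A.2 Proof of Theorem 1

**Summaries.** The *window* $\omega$ of a state sequence $s_0\cdots s_t$ consists of $t$, $s_t$, and the first and last $\min\{\ell,t+1\}$ states. The next window is determined by $\omega$ and $s_{t+1}$.

Consider the words of length $t+1$ whose first and last $\min\{\ell,t+1\}$ letters are the labels of those states. Let $C_i(\omega)$ be the set of live states of agent $i$'s automaton reached by these words. Then $|C_i(\omega)|\le w(\varphi_i)$. For $t+1\ge2\ell$ this is Lemma 1, and otherwise there is at most one such word.

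A *summary* is a tuple $y=(\omega,c_1,\dots,c_n)$ with $c_i\in C_i(\omega)$, or $c_i=\bot$ if that set is empty. There are at most $S^{2\ell+1}W$ summaries for each time.

On reading $s'$, update $\omega$ to $\omega'$. Replace $c_i$ by $c_i\cdot L(s')$ if this is defined and lies in $C_i(\omega')$. Otherwise use a fixed element of $C_i(\omega')$, or $\bot$ if there is none. The first summary is obtained by the same rule from the initial automaton states and $s_0$.

*Whenever agent $i$ is live, $c_i$ is its true automaton state.* This follows by induction. If the new true state is live, so was the previous one, which therefore equalled $c_i$. The true trace witnesses that the new state lies in $C_i(\omega')$, so the update selects it.

**Truncated games.** For later use we allow a set $\mathcal K\subseteq\mathcal S$ of known states, with $s_0\in\mathcal K$. The game $\mathcal M_{\mathcal K}$ is played as $\mathcal M$, except that it also stops when $\kappa(s_t,t)=0$ and $s_t\notin\mathcal K$. We call this an *exit*. At an exit, live agents receive $1$ and decided agents receive their already determined payoff. Note that $\mathcal M_{\mathcal S}=\mathcal M$.

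A summary $y$ with state $s$ and time $t$ is *active* if $\kappa(s,t)=0$ and $s\in\mathcal K$. Suppose vectors $V(y')\in[0,1]^n$ are given for the active summaries at time $t+1$. For active $y$ and a successor $s'$, let $y'$ be the updated summary. Put $G_i(y,s')=0$ if $c_i=\bot$. Otherwise let $m'=c_i\cdot L(s')$ and put
$$G_i(y,s')=\begin{cases}\mathbf 1[m'\in F_i]&\text{if $m'$ is decided or }\kappa(s',t+1)=1,\\ 1&\text{otherwise, if }s'\notin\mathcal K,\\ V_i(y')&\text{in the remaining case.}\end{cases}$$
The *stage game* at $y$ has payoffs $g_i^y(a)=\sum_{s'}P(s'\mid s,a)\,G_i(y,s')\in[0,1]$.

**Lemma 2 (Backward Induction).** *Let $\eta\ge0$. Suppose each active $y$ has a distribution $\mu_y$ on joint actions such that, for all $i$ and $a_i'$,*
$$\mathbb E_{a\sim\mu_y}g^y_i(a)\ge V_i(y)-\eta,\qquad \mathbb E_{a\sim\mu_y}g^y_i(a_i',a_{-i})\le V_i(y)+\eta.\tag{1}$$
*If a fresh draw from $\mu_y$ is played at each summary $y$, then no agent can gain more than $2H\eta$ in $\mathcal M_{\mathcal K}$ by deviating after any history.*

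*Proof.* A decided agent cannot change its payoff. Consider a history with active summary $y$ at time $t$, at which agent $i$ is live. We claim that its payoff from following the profile is at least $V_i(y)-(H-t)\eta$, and that its payoff from any deviation is at most $V_i(y)+(H-t)\eta$.

We use downward induction on $t$. Since $c_i$ is the true automaton state, so is $m'$. In the first two cases of the definition, $G_i(y,s')$ is exactly the agent's payoff, whatever happens later. In the third case, which cannot occur for $t=H-1$, the agent is live at the active summary $y'$ and the induction hypothesis applies. A deviator's action is independent of the current draw from $\mu_y$. Taking expectations and applying (1) proves both bounds. ∎

Drawing a joint action for every summary in advance puts this profile in the form of Definition 1, since no summary is visited twice.

To prove Theorem 1, take $\mathcal K=\mathcal S$ and work backwards in time. Let $\mu_y$ be a mixed Nash equilibrium of the stage game and let $V(y)$ be its payoff vector. Then (1) holds with $\eta=0$, so the profile is an SPNE. Each agent need only store the previous summary. If $W=1$ and $\ell=0$, the current summary is determined by $(t,s_t)$. ∎

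### A.3 Proof of Theorem 2

We first solve $\mathcal M_{\mathcal K}$ to accuracy $\varepsilon/2$ using queries at states of $\mathcal K$. We then obtain the queries from episodes.

**Solver for (a).** Put $\eta=\varepsilon/(4H)$ and process the active summaries backwards in time. At a summary $y$ with state $s$, each agent runs exponential weights for $R$ rounds. Let $x_i^r$ be its mixed action in round $r$.

For each $i$ and $a_i$, draw $a_{-i}\sim x^r_{-i}$, query $s'\sim P(\cdot\mid s,a)$, and give agent $i$ the gain $\hat g_i^r(a_i)=G_i(y,s')$. After the last round, set
$$\mu_y=\frac1R\sum_r\bigotimes_i x_i^r,\qquad V_i(y)=\frac1R\sum_r\langle x_i^r,\hat g_i^r\rangle\in[0,1].$$

For gains in $[0,1]$, exponential weights has regret at most $\sqrt{(R/2)\ln A}$ [6, Theorem 2.2]. Hence, for all $i$ and $a_i$,
$$\frac1R\sum_r\hat g_i^r(a_i)\le V_i(y)+\sqrt{\frac{\ln A}{2R}} .$$

Given the earlier rounds, $\hat g_i^r(a_i)$ has mean $g_i^y(a_i,x^r_{-i})$. Take $R=O(\eta^{-2}\ln(2nA/\delta'))$ large enough that the square root is at most $\eta/2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta'$, every left-hand side is within $\eta/2$ of $\mathbb E_{\mu_y}g_i^y(a_i,a_{-i})$, and every $V_i(y)$ is within $\eta/2$ of $\mathbb E_{\mu_y}g_i^y$. Then (1) holds.

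A union bound over summaries and Lemma 2 give an $(\varepsilon/2)$-CCE of $\mathcal M_{\mathcal K}$. The number of queries is $Q=\tilde O(WnAS^{2\ell+1}H^3/\varepsilon^2)$.

**Solver for (b).** Estimate each $P(\cdot\mid s,a)$ with $s\in\mathcal K$ to total variation distance $\varepsilon/(4H)$ by its empirical distribution. This takes $Q=\tilde O(A^nS^2H^2/\varepsilon^2)$ queries. Coupling the two games step by step shows that every profile's utilities change by at most $\varepsilon/4$. An exact NE of the estimated game, which exists by Lemma 2, is therefore an $(\varepsilon/2)$-NE of $\mathcal M_{\mathcal K}$.

**Exploration.** For each $s\in\mathcal K$, maintain a profile that visits $s$ at a non-terminal time with probability at least $\varepsilon/(8S)$. To answer a query $(s,a)$, repeat this profile until such a visit occurs, and then play $a$. With high probability this takes $\tilde O(S/\varepsilon)$ episodes.

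Start with $\mathcal K=\{s_0\}$ and repeat the following steps.

1. Solve $\mathcal M_{\mathcal K}$ to obtain $\mu$. Extend it by fixed actions after an exit.
2. Run $\mu$ for $\tilde O(S^2/\varepsilon^2)$ episodes. Estimate the probability of exiting at each $s\notin\mathcal K$ to within $\varepsilon/(8S)$.
3. If some estimate is at least $\varepsilon/(4S)$, add that state to $\mathcal K$ with profile $\mu$. Otherwise output $\mu$.

There are at most $S$ iterations. A union bound makes all solver calls, estimates and simulated queries succeed with probability at least $1-\delta$, at logarithmic cost. On this event, step 3 preserves the invariant, and the output exits with probability at most $3\varepsilon/8$.

Write $u_i^{\mathcal K}$ for utility in $\mathcal M_{\mathcal K}$. Every profile satisfies $u_i\le u_i^{\mathcal K}\le u_i+\Pr[\text{exit}]$. Therefore, for every deviation,
$$u_i(\sigma_i',\mu_{-i})\le u_i^{\mathcal K}(\sigma_i',\mu_{-i})\le u_i^{\mathcal K}(\mu)+\varepsilon/2\le u_i(\mu)+\varepsilon .$$
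In case (b), $\mu$ is a product distribution. The number of episodes is $\tilde O(S^2Q/\varepsilon+S^3/\varepsilon^2)$, which gives both bounds. ∎

### A.4 Tools for the Lower Bounds

Fix a fork of size $w\ge2$, and let $k=|x_\theta|\ge1$. Put $N=n-1$. We call agents $1,\dots,N$ *reporters*.

**Dealing types.** Fix $b\in\{2,\dots,w\}$ and let $D=(k+1)|\beta||\gamma|$. For $i\in[n]$ and $\theta\in[w]$, define
$$\tau_{i,\theta}=\alpha\,\beta^{\,iD/|\beta|}\,x_\theta\,\gamma^{\,(n+1-i)D/|\gamma|}.$$
All these words have the same length, which is $O(n)$, and $m_0\cdot\tau_{i,\theta}=m_\theta$. Number positions from $0$. The word $\tau_{i,\theta}$ depends on $\theta$ only in *block $i$*, the $k$ positions starting at $|\alpha|+iD$. The blocks are disjoint and non-adjacent, and they avoid the first and last positions.

The *dealing phase* runs through these positions, with a single legal action for each agent. A position in the block of a reporter has $b$ states, one per type. Every other position has one state. On entering the block of reporter $j$, the game draws $\theta_j$ uniformly from $[b]$ and retains it until the block ends. Put $\theta_n=1$.

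Label the states so that track $i$ spells $\tau_{i,\theta_i}$. This is well defined, since the letters of track $i$ outside block $i$ do not depend on $\theta_i$.

The phase uses $O(n)$ states and ends in a single state $s_*$. There, agent $i$'s automaton is in state $m_{\theta_i}$, and $\vec\theta=(\theta_1,\dots,\theta_N)$ is uniform on $[b]^N$. The types can be read from the history.

**Lemma 3 (Separating Lotteries).** *There are a finite set $Z$ of non-empty words, distributions $\lambda_1,\dots,\lambda_w$ on $Z$, and $\Delta\in(0,1]$, such that $U(\theta,a):=\Pr_{z\sim\lambda_a}[m_\theta\cdot z\in F]$ satisfies*
$$U(\theta,\theta)>U(\theta,a)\ \text{ for } a\ne\theta,\qquad |U(\theta,a)-U(\theta,a')|\ge\Delta\ \text{ for all $\theta$ and } a\ne a'.$$

*Proof.* Each $m_\theta$ is live, so it accepts some word and rejects some word. By minimality, any two of these states are distinguished by a word. Let $Z$ consist of such witnesses, each prefixed by $\gamma$. The prefix makes them non-empty and does not affect acceptance.

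The vectors $\chi_\theta=(\mathbf 1[m_\theta\cdot z\in F])_{z\in Z}$ are then distinct and non-constant. Let $\bar\chi_\theta\in(0,1)$ be the mean coordinate of $\chi_\theta$, and write
$$\chi_\theta-\bar\chi_\theta\mathbf 1=r_\theta e_\theta,\qquad r_\theta>0,\quad \|e_\theta\|_2=1 .$$
The positive coordinates of $e_\theta$ are exactly the support of $\chi_\theta$, so the unit vectors $e_\theta$ are distinct.

Put $\lambda_a=(\mathbf 1+e_a/2)/|Z|$. This is a distribution with full support, and
$$U(\theta,a)=\bar\chi_\theta+\frac{r_\theta}{2|Z|}\langle e_\theta,e_a\rangle$$
is uniquely maximised at $a=\theta$.

These strict inequalities survive small perturbations of the lotteries. Since $\chi_\theta$ is non-constant, each equation $U(\theta,a)=U(\theta,a')$ with $a\ne a'$ confines the tuple of lotteries to a proper affine subspace. A small perturbation avoids these finitely many subspaces. Let $\Delta$ be the smallest resulting gap. ∎

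**Audits.** To *audit agent $j$ with $\lambda$*, the game draws $z\sim\lambda$, follows a path of $|z|$ states that spells $z$ on track $j$ and blanks elsewhere, and stops. All audit paths together use $O(n)$ states. An agent of type $\theta$ audited with $\lambda_a$ has expected payoff $U(\theta,a)$. The audit may also affect other agents, through the length of $z$.

We set $c_\varphi=\Delta^2/(64w^2)$.

**Lemma 4 (Guessing).** *Let $X$ be finite and let $f:X\to\{0,1\}$ be uniformly random. An algorithm, with randomness independent of $f$, adaptively reads at most $Q$ values of $f$. It then receives an independent uniform $x\in X$ and guesses $f(x)$. If its error probability is at most $5/12$, then $Q\ge|X|/6$.*

*Proof.* With probability at least $1-Q/|X|$, the value $f(x)$ was not read. It is then uniform given everything the algorithm has seen. Hence $\frac12(1-Q/|X|)\le\frac5{12}$. ∎

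### A.5 Proof of Theorem 3

**The game.** Deal types with $b=w$. Replace $s_*$ by $N\binom w2$ *question* states $(j,\{a,a'\})$, where $j\in[N]$ and $a\ne a'$ lie in $[w]$. Each has the label of $s_*$, and one is chosen uniformly.

At this state, agents $j$ and $n$ simultaneously choose $a_j,a_n\in\{a,a'\}$. The other agents have one action. Let $\rho=\Delta/4$.

- With probability $1-\rho$, agent $j$ is audited with $\lambda_{a_j}$.
- With probability $\rho$, agent $n$ is audited, with $\lambda_1$ if $a_n=a_j$ and with $\lambda_2$ otherwise.

The *correct answer* $a^*$ is the element of $\{a,a'\}$ with the larger value of $U(\theta_j,\cdot)$.

**Incentives.** Let $\mu$ be an $\varepsilon$-CCE. Choices occur at only one step, so a deviation does not change the other agents' actions.

If the questioned reporter switches from the wrong answer to $a^*$, it gains at least $(1-\rho)\Delta-\rho\ge\Delta/2$. Each reporter can deviate to always answering correctly. It is therefore questioned and wrong with probability at most $2\varepsilon/\Delta$. Summing over reporters gives
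$$\pi:=\Pr[a_j\ne a^*]\le 2N\varepsilon/\Delta .$$

Agent $n$'s expected payoff is a term independent of $a_n$, plus $\rho\,(U(1,1)-U(1,2))\,\mathbf 1[a_n=a_j]$. Deviating to $a^*$ matches $a_j$ with probability $1-\pi$. Hence $\Pr[a_n\ne a_j]\le\pi+\varepsilon/(\rho\Delta)$, and
$$\Pr[a_n\ne a^*]\le2\pi+4\varepsilon/\Delta^2\le 8N\varepsilon/\Delta^2 .$$

**Counting.** A deterministic profile and $\vec\theta$ determine agent $n$'s answers to all questions. The question is uniform and independent of both. So the probability that at least one of these answers is incorrect is at most
$$N\binom w2\cdot\frac{8N\varepsilon}{\Delta^2}\le\frac12 .$$

The list of correct answers determines $\vec\theta$, because $\theta_j$ is the only element selected from every pair that contains it. For a fixed strategy of memory $K$, the list of agent $n$'s answers is a function of its memory variable. It is therefore entirely correct for at most $K$ values of $\vec\theta$. Averaging over $\mu$ gives $K/w^N\ge1/2$. ∎

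### A.6 Proof of Theorem 4

**The games.** Deal types with $b=\min\{A,w\}$. There is one game for each $f:[b]^N\to\{0,1\}$. At $s_*$, the reporters choose $\vec a\in[b]^N$, and agent $n$ simultaneously chooses $a_n\in\{0,1\}$. Let $\rho=\Delta/(4N)$.

- For each $j\in[N]$, with probability $(1-\rho)/N$, reporter $j$ is audited with $\lambda_{a_j}$.
- With probability $\rho$, agent $n$ is audited, with $\lambda_1$ if $a_n=f(\vec a)$ and with $\lambda_2$ otherwise.

Only the transition probabilities at $s_*$ depend on $f$.

**Incentives.** Let $\mu$ be an $\varepsilon$-CCE. Suppose reporter $j$ switches from $a_j\ne\theta_j$ to $\theta_j$. Its own audit improves by at least $\Delta$. The audits of other reporters are unchanged. The audit of agent $n$ costs it at most $\rho$ in expectation. Its net gain is at least
$$\frac{(1-\rho)\Delta}N-\rho\ge\frac{\Delta}{2N}.$$
Thus $\Pr[a_j\ne\theta_j]\le2N\varepsilon/\Delta$, and $\pi:=\Pr[\vec a\ne\vec\theta\,]\le2N^2\varepsilon/\Delta$.

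Agent $n$ can deviate to $f(\vec\theta)$. As in Appendix A.5, this gives $\Pr[a_n\ne f(\vec a)]\le\pi+\varepsilon/(\rho\Delta)$. Hence
$$\Pr[a_n\ne f(\vec\theta)]\le2\pi+\frac{4N\varepsilon}{\Delta^2}\le\frac{8N^2\varepsilon}{\Delta^2}\le\frac18.\tag{2}$$

**Reduction.** Let $f$ be uniformly random, and suppose a learner uses at most $Q$ episodes and queries. Each can be simulated by reading at most one value of $f$.

Given a fresh uniform $\vec\theta$, draw a profile from the learner's output and run the dealing phase with these types. Return agent $n$'s action at $s_*$ as the guess for $f(\vec\theta)$. This requires no further access to $f$.

By (2), the error probability is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. Lemma 4 gives $Q\ge b^N/6$. ∎

### A.7 Proof of Theorem 5

**Parameters.** Let $h$ be the binary entropy function. Choose $\zeta\in(0,1/13)$ such that
$$(1-\zeta)\Big(1-h\big(\tfrac{6\zeta}{1-\zeta}\big)\Big)>1-\xi,$$
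and put $\varepsilon=\zeta^2/200$. There are $T=\lfloor\zeta n\rfloor$ *predictors* and $N=n-T$ *reporters*. For large $n$, we have $1\le N/T\le2/\zeta$.

By the Gilbert–Varshamov bound, there is a linear code $C\subseteq\mathbb F_2^N$ with minimum distance greater than $6T$ and dimension $d\ge N(1-h(6T/N))$. For large $n$, this gives $d\ge(1-\xi)n+3$. Let $v_1,\dots,v_d$ be a basis of $C$, and let $\mathrm{dec}$ map each word to a nearest codeword.

**Claims.** The initial state writes $q$ on every track. All later letters are blank unless specified below. A reporter's *bit* is $0$ if the last non-blank letter on its track is $q$, and $1$ if it is $p$.

A reporter's action is a *claim* about its bit. *Executing* claim $0$ writes $p$ on its track, and executing claim $1$ writes $q$. Executing a true claim flips the bit and respects $\varphi_{\rm alt}$. Executing a false claim violates the formula permanently.

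**The games.** There is one game for each tuple of functions $f_1,\dots,f_T:C\to\{0,1\}$. It has two phases.

1. For $r=1,\dots,d$, the game draws a fair bit $x_r$. If $x_r=1$, the reporters in the support of $v_r$ each make a claim in turn, and each claim is executed immediately.
2. For $t=1,\dots,T$, all reporters make claims $a^t\in\mathbb F_2^N$, and predictor $t$ simultaneously chooses a guess $e_t\in\{0,1\}$. The claim of one uniformly chosen reporter is executed. If $e_t\ne f_t(\mathrm{dec}(a^t))$, a second $q$ is written on predictor $t$'s track.

The game then stops. Predictor $t$ satisfies its objective exactly when its guess is right.

A state of the first phase records at most $r$, one reporter and its claim. A state of the second records at most $t$, one reporter, its claim, and whether the guess was right. Hence $S,H=O(n^2)$.

Suppose all claims are true, and predictor $t$ applies $f_t\circ\mathrm{dec}$ to the current vector of bits. Then every agent has payoff $1$. This is the exact NE in the statement, and it is memoryless on the product.

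**Claims stay near a codeword.** Let $\mu$ be an $\varepsilon$-CCE, and put $c=\sum_r x_rv_r$, which is uniform on $C$. Let $B$ be the number of reporters that ever violate their formula. A reporter secures payoff $1$ by always claiming truthfully, whatever the others do. Therefore $\mathbb E B\le\varepsilon N$.

Let $E_t$ be the number of false claims in round $t$ of the second phase, counting only reporters that have not yet violated their formula. Given the history and these claims, round $t$ produces a new violator among the reporters with probability $E_t/N$. Hence
$$\sum_{t=1}^T\mathbb E E_t\le N\,\mathbb E B\le\varepsilon N^2 .$$

Consider a reporter $j$ that never violates its formula and was not chosen in rounds $1,\dots,t-1$. Its bit in round $t$ is $c_j$, since it was flipped once for each $r$ with $x_r=1$ and $j$ in the support of $v_r$. The Hamming distance between $a^t$ and $c$ is thus at most $B+T+E_t$.

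If $B\le T$ and $E_t\le T$, this distance is at most $3T$, so $\mathrm{dec}(a^t)=c$. Let $\pi_t=\Pr[\mathrm{dec}(a^t)\ne c]$. Markov's inequality gives
$$\frac1T\sum_t\pi_t\le\frac{\varepsilon N}{T}+\frac{\varepsilon N^2}{T^2}\le\frac{8\varepsilon}{\zeta^2}.$$

**Predictors must guess $f_t(c)$.** Predictor $t$ can read $c$ from the history and deviate to the guess $f_t(c)$. It has only one choice in the game, so this deviation changes neither the earlier play nor $a^t$. The deviation earns at least $1-\pi_t$. Hence $\Pr[e_t\ne f_t(\mathrm{dec}(a^t))]\le\pi_t+\varepsilon$, and
$$\frac1T\sum_t\Pr[e_t\ne f_t(c)]\le\frac1T\sum_t(2\pi_t+\varepsilon)\le\frac{16\varepsilon}{\zeta^2}+\varepsilon\le\frac18.\tag{3}$$

**Reduction.** Let $f_1,\dots,f_T$ be independent and uniformly random. Run a learner that uses at most $Q$ episodes and queries, and then play its output once. By (3) and the success probability of $2/3$, some fixed $t$ has $\Pr[e_t\ne f_t(c)]\le5/12$ in this experiment.

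Apply Lemma 4 to $f_t$, treating the other functions as internal randomness. Each episode or query reads at most one value of $f_t$. Given a fresh uniform $c\in C$, which determines $x_1,\dots,x_d$, the final play can be simulated up to the choice of $e_t$ without reading $f_t$. Therefore
$$Q\ge2^d/6\ge2^{(1-\xi)n}.$$
∎
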